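# A Square Law for Robust Committees under the Lottery Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When approval ballots are uncertain, a committee is $(\alpha,1)$-robust if it obtains at least an $\alpha$ fraction of the optimal social welfare in every plausible profile. Aziz, Guo, Kagita, Rastegari and Suzuki showed that, under the Lottery model, the existence of such a committee can be decided in polynomial time for $\alpha=1$. We determine how much of this tractability survives for $\alpha<1$. If an $(\alpha,1)$-robust committee exists, then polynomial time with an NP oracle suffices to find an $(\alpha^2,1)$-robust one. Our main result is a matching lower bound. For all fixed rationals with $0<\alpha^2<\alpha'\le\alpha<1$, it is $\Sigma_2^p$-hard to distinguish instances with an $(\alpha,1)$-robust committee from instances with no $(\alpha',1)$-robust committee. Thus the guarantee $\alpha^2$ is optimal for every such $\alpha$, unless the polynomial hierarchy collapses.

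**Keywords:** Committee Voting · Uncertain Preferences · Robustness · Hardness of Approximation

## 1 Introduction

Choosing $k$ candidates to maximize the total number of approvals is easy when the ballots are known, since one only has to sort the candidates. Often, however, the committee must be chosen from a forecast of the ballots. In the *Lottery model* [2], the forecast lists several possible ballots for each voter, and the voters draw their ballots independently.

Aziz et al. [1] studied social welfare in this setting. They call a committee $(\alpha,\beta)$-robust if, with probability at least $\beta$, it obtains an $\alpha$ fraction of the best welfare available in the realized profile. They proved that no fixed pair $(\alpha,\beta)$ is attainable on all Lottery instances. The planner must therefore look for the best guarantee that her own instance permits.

Their algorithms settle one endpoint of this task. In polynomial time, one can test whether a committee is $(1,1)$-robust, and find such a committee if there is one [1, Theorems 4 and 7]. This endpoint is demanding, because a committee is disqualified by falling one approval short in one profile. We ask what happens when some welfare may be lost.

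> *Suppose that some committee secures an $\alpha$ fraction of the optimal welfare in every plausible profile. What fraction can an algorithm secure? How much does it help to have a solver for NP problems?*

### 1.1 Our Results

We work under the Lottery model with $\beta=1$. We first give a short algorithm that, using an NP oracle, finds an $(\alpha^2,1)$-robust committee whenever an $(\alpha,1)$-robust one exists. Without the oracle, no positive constant can be guaranteed in polynomial time for any fixed $\alpha<1$, unless $\mathrm P=\mathrm{NP}$.

Our main result is that the square is optimal. For every fixed rational $\alpha\in(0,1)$, improving $\alpha^2$ by any constant is $\Sigma_2^p$-hard. For example, if some committee always secures 90% of the optimum, then polynomially many calls to an integer programming solver produce one that always secures 81%. No such procedure can guarantee 81.01%, unless the polynomial hierarchy collapses.

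Table 1 gives the classification for the problem $\text{GapRobust}(\alpha,\alpha')$, which asks us to distinguish the existence of an $(\alpha,1)$-robust committee from the absence of any $(\alpha',1)$-robust committee.

| Fixed rationals $0<\alpha'\le\alpha\le 1$ | $\text{GapRobust}(\alpha,\alpha')$ |
|---|---|
| $\alpha=1$ | in P [1] |
| $\alpha<1$ and $\alpha'\le\alpha^2$ | in $\mathrm P^{\mathrm{NP}}$ (Thm. 1) and NP-hard (Prop. 1) |
| $\alpha<1$ and $\alpha'>\alpha^2$ | $\Sigma_2^p$-complete (Thm. 2) |

**Table 1.** Summary of results for the Lottery model.

In particular, for each fixed rational $\alpha\in(0,1)$, deciding whether an $(\alpha,1)$-robust committee exists is $\Sigma_2^p$-complete. We also show that testing a given committee is coNP-complete.

### 1.2 Related Work

The closest work is that of Aziz et al. [1], whose robustness notion we use. They give no complexity lower bound for robustness with $\alpha<1$. The uncertainty models come from [2], and Imber et al. [13] study possible and necessary committees for incomplete ballots. Lu and Boutilier [16] use minimax regret to choose winners from partial preferences.

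Maximizing $\alpha$ is a min-max relative regret problem. For explicitly listed scenarios, Kasperski, Kurpisz and Zieliński [14] prove that min-max and min-max regret selection are NP-hard to approximate within any constant. Proposition 1 is a variant of that result, included to complete Table 1. Explicit scenarios keep the decision problem in NP, so they cannot give our main theorem unless the hierarchy collapses.

For interval costs, the midpoint solution approximates absolute regret within a factor of 2 [15]. Our algorithm also compares committees with a central object, namely a fractional committee. This relaxation corresponds to the randomized regret studied by Mastin, Jaillet and Chin [17].

Exact $\Sigma_2^p$-completeness is known for the interval min-max regret versions of many NP-hard problems [4, 9, 10]. In our setting the deterministic problem is solved by sorting, and we locate the approximation guarantee at which second-level hardness begins. We know of no earlier threshold of this kind for a regret problem.

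The reduction combines list decoding [11, 20] with PCPs of proximity [3, 6]. Encoding the existential witness to create a gap at the second level goes back to Umans [21]. Lemma 2 adapts the repetition argument of Feige and Kilian [7], and it plays the role that decoding soundness plays in [5, 18].

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. There are $n$ voters, a set $C$ of candidates, and a committee size $k\le |C|$. A *committee* is a $k$-element subset of $C$. In a profile $\mathcal A=(A_1,\dots,A_n)$, the approval score $\operatorname{AS}(c,\mathcal A)$ counts the ballots that contain $c$. Let
$$\operatorname{SW}(W,\mathcal A)=\sum_{c\in W}\operatorname{AS}(c,\mathcal A),\qquad Z(\mathcal A)=\max_{|W|=k}\operatorname{SW}(W,\mathcal A).$$

### 2.1 Uncertain Preference Model

In the **Lottery model**, the input gives an explicit distribution $\Delta_i$ over ballots for each voter $i$. The draws are independent. A profile is *plausible* if it has positive probability, that is, if $A_i\in\operatorname{supp}\Delta_i$ for every $i$. Hence $W$ is $(\alpha,1)$-robust exactly when
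$$\operatorname{SW}(W,\mathcal A)\ge\alpha Z(\mathcal A)\quad\text{for every plausible }\mathcal A.\tag{1}$$
Only the supports matter, so our constructions use uniform lotteries. Let $\rho(W)$ be the largest $\alpha\in[0,1]$ satisfying (1), and let $\rho^*=\max_W\rho(W)$.

### 2.2 Computational Problems

For fixed rationals $0<\alpha'\le\alpha\le1$, we consider the following promise problem.

> **$\text{GapRobust}(\alpha,\alpha')$**
>
> **Input:** Candidates $C$, committee size $k$, and lotteries $\Delta_1,\dots,\Delta_n$.
>
> **Question:** Answer YES if $\rho^*\ge\alpha$, and NO if $\rho^*<\alpha'$.

The condition $\rho^*\ge\alpha$ says that there is a committee for which all plausible profiles pass a polynomial-time test. The problem is therefore in $\Sigma_2^p$. We reduce from the $\Sigma_2^p$-complete problem of deciding a sentence $\exists x\,\forall y\,\psi(x,y)$, where $\psi$ is a Boolean formula [19]. If a $\Sigma_2^p$-hard problem is solvable in polynomial time with an NP oracle, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

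Section 3 gives the algorithm and Section 4 proves the lower bound. The appendix proves the two lemmas used in the reduction.

## 3 Computation of an $(\alpha^2,1)$-Robust Committee

Independence of the voters makes it easy to compare a committee with one fixed competitor over all plausible profiles. We use the oracle to find a fractional competitor that can stand in for all the others.

**Theorem 1.** *Under the Lottery model, there is a polynomial-time algorithm with an NP oracle that, given a rational $\alpha\in(0,1]$, either returns an $(\alpha^2,1)$-robust committee or correctly reports that no $(\alpha,1)$-robust committee exists.*

*Proof.* For $\varphi\in[0,1]^C$, write $\operatorname{SW}(\varphi,\mathcal A)=\sum_c\varphi_c\operatorname{AS}(c,\mathcal A)$.

> **Algorithm 1**
>
> 1. Find $\varphi\in[0,1]^C$ with $\sum_c\varphi_c=k$ and $\operatorname{SW}(\varphi,\mathcal A)\ge\alpha Z(\mathcal A)$ for all plausible $\mathcal A$.
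> 2. Find a committee $W$ with $\sum_{i=1}^n\min_{A\in\operatorname{supp}\Delta_i}\big(|W\cap A|-\alpha\sum_{c\in A}\varphi_c\big)\ge0$.
> 3. Return $W$. If either search fails, report that no $(\alpha,1)$-robust committee exists.

Step 1 is a linear feasibility problem whose constraints have polynomial encoding length. Finding a violated constraint is an NP search problem. Thus the ellipsoid method [8] carries out Step 1 with the oracle. Step 2 is also an NP search problem.

Since the voters choose their ballots separately, the inequality in Step 2 says that $\operatorname{SW}(W,\mathcal A)\ge\alpha\operatorname{SW}(\varphi,\mathcal A)$ for every plausible $\mathcal A$. A returned committee is therefore $(\alpha^2,1)$-robust.

Now suppose that $W^*$ is $(\alpha,1)$-robust. Its indicator vector is feasible in Step 1. Any $\varphi$ found there satisfies $\operatorname{SW}(\varphi,\mathcal A)\le Z(\mathcal A)$, so $W^*$ is also feasible in Step 2. Hence neither search fails. ∎

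The oracle cannot be dropped unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *For all fixed rationals $0<\alpha'\le\alpha<1$, $\text{GapRobust}(\alpha,\alpha')$ is NP-hard, even with one voter.*

*Proof.* Let $r=\lceil1/(1-\alpha)\rceil$ and $\varepsilon=1/(2r)$. It is NP-hard to distinguish $m$-vertex graphs with independence number at least $m^{1-\varepsilon}$ from those with independence number at most $m^\varepsilon$ [22]. We may assume that $m$ is large. Take the vertices as candidates and set $k=m-\lceil m^{1-\varepsilon}\rceil$. The voter's ballots are the empty set and all $r$-cliques.

In the first case, some committee is the complement of an independent set. It contains at least $r-1$ members of every $r$-clique, so it is $(\alpha,1)$-robust.

In the second case, the complement of any committee has at least $(\lfloor m^\varepsilon\rfloor+1)^{r-1}$ vertices. By the Erdős–Szekeres bound on Ramsey numbers [12], it contains an $r$-clique. On that ballot the committee has zero welfare, while the optimum is positive. ∎

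## 4 Hardness beyond the Square

**Theorem 2.** *Under the Lottery model, $\text{GapRobust}(\alpha,\alpha')$ is $\Sigma_2^p$-complete for all fixed rationals with $0<\alpha^2<\alpha'\le\alpha<1$.*

Fix a rational $\lambda$ with $\alpha<\lambda<\sqrt{\alpha'}$. Then fix $\eta\in(0,1)$, the reciprocal of an integer, so small that
$$\frac{\lambda^2-\eta}{\lambda+\sqrt{3\eta}/\lambda+\eta}\ge\alpha\qquad\text{and}\qquad\lambda^2+3\eta<\alpha'.\tag{2}$$
The input to the reduction is a sentence $\exists x\in\{0,1\}^d\,\forall y\,\psi(x,y)$ with $d\ge1$. Call $x$ a *witness* if $\psi(x,y)$ holds for all $y$.

The election will have two kinds of candidates. After scaling, *code candidates* have scores between $\lambda^2$ and $\lambda$, and *test candidates* have scores between $0$ and $1$. A profile can harm a committee of code candidates in two ways. It can push the members down to $\lambda^2$, and it can push $k$ test candidates up to $1$. Each costs the committee a factor of $\lambda$.

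Doing both at once requires the ballots to encode a proof that the suppressed candidates do not represent a witness. If there is no witness, such a proof is available against every committee. A committee that represents a witness loses only one of the two factors.

### 4.1 Encoding the Witness

For a finite field $F$, let $f_x$ be the polynomial over $F$ of degree less than $d$ with coefficient vector $x$. We call the arguments $a\in F$ of a polynomial *points*, and its values $e\in F$ *symbols*.

A *check system with list size $h$* has one variable $w_a$ for each point $a$, ranging over the subsets of $F$ of size at most $h$. It also has Boolean auxiliary variables and a list of *checks*. A check $\chi$ consists of:

- an ordered tuple of $q$ distinct variables;
- a set of *accepted* assignments to these variables;
- a point $a(\chi)$ such that $w_{a(\chi)}$ is among them.

We require that $a(\chi)$ be uniform on $F$ when $\chi$ is a uniformly random check. An assignment to the variables of $\chi$ *hits* $x$ if it is accepted and satisfies $f_x(a(\chi))\in w_{a(\chi)}$.

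**Lemma 1.** *There is an integer $q$, depending only on $\eta$, with the following property. For each fixed $h$, one can compute from $\psi$ in polynomial time a field $F$ and a check system with list size $h$ and $q$ variables per check, such that:*

*(a) If there is no witness, every choice of lists $(w_a)_{a\in F}$ extends to a global assignment accepted by all checks.*

*(b) If $x$ is a witness, every global assignment hits $x$ on at most a $2\eta$ fraction of the checks.*

Different voters need not follow a common global assignment. The next lemma shows that ballots which often hit a witness cannot concentrate their support on the same test candidates.

Let $S\ge(3q+1)/\eta$ be an integer and let $r=S^2+S$. A *question* is a tuple $Q=(\chi_1,\dots,\chi_r)$ of checks. An *answer* is a tuple $\omega=(\omega_1,\dots,\omega_r)$, where $\omega_j$ is any assignment to the variables of $\chi_j$. These assignments need not be accepted or mutually consistent.

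A *port* is a triple $(s,\pi,p)$, where $s\in\{0,\dots,S-1\}$, $\pi$ is a permutation of $[r]$, and $p\in[q]^r$. There are $K=S\,r!\,q^r$ ports. Given a question and a port, let $v_j$ be the $p_j$-th variable of $\chi_j$, and let $J=\{\pi(1),\dots,\pi(s)\}$. The resulting *probe* is
$$b=\big(s,\ \pi,\ (v_j)_{j\in J},\ (p_j)_{j\notin J}\big).$$
For a fixed question, distinct ports give distinct probes, because the variables of a check are distinct. A *label* for $b$ is a tuple with a value for $v_j$ for each $j\in J$. An answer determines the label $\omega|_b=(\omega_j(v_j))_{j\in J}$.

**Lemma 2.** *Let $x$ be a witness. Draw $Q$ uniformly, and draw an answer $\omega$ from any distribution depending on $Q$. Let $b$ be the probe of $Q$ at an independent uniform port. Let $\mu$ be the fraction of indices $j\in[r]$ for which $\omega_j$ hits $x$. Then every function $\sigma$ assigning labels to probes satisfies*
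$$\mathbb E\big[\mu\cdot\mathbb I[\omega|_b=\sigma(b)]\big]\le\sqrt{3\eta}.$$

### 4.2 Construction of the Election

**Parameters.** Let $D$ be the square of the denominator of $\lambda$. Take $S=(3q+1)D/\eta$, define $r$ and $K$ as above, and set
$$g=\frac{\lambda(1-\lambda)K}{r},\qquad \kappa=\frac{rg}{\eta},\qquad h=\kappa^2.$$
These are integer constants, and $r,g\ge1/\eta$. Apply Lemma 1 with this $h$. There is no circularity, since $q$ does not depend on $h$. Let $L=|F|$, let $M$ be the number of checks, and put
$$N=M^rK,\qquad k=rgLN.$$

**Candidates.** A *cell* is a tuple $(j,t,a,z)\in[r]\times[g]\times F\times[N]$. Its *row* is $j$ and its point is $a$. There are $k$ cells. Each cell contains one *code candidate* for each symbol $e\in F$.

Let $\Pr[b]$ be the probability of probe $b$ under a uniform question and a uniform port. It is a multiple of $1/N$, so $n_b=k\Pr[b]$ is an integer. Create *sites* $(b,1),\dots,(b,n_b)$. There are $k$ sites in total. Each site contains one *test candidate* for each pair consisting of a label for $b$ and a *colour* in $[1/\eta]$.

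**Voter types.** A random *type* $\tau$ consists of the following independent uniform choices:

- a question $Q=(\chi_1,\dots,\chi_r)$;
- a number $\xi\in(0,1]$;
- an index $z_{j,t}\in[N]$ for each $(j,t)\in[r]\times[g]$.

The type is *attached* to the $rg$ cells $(j,t,a(\chi_j),z_{j,t})$. It is also attached to the $K$ sites $(b,\lceil\xi n_b\rceil)$, where $b$ ranges over the probes of $Q$.

Cut $(0,1]$ into half-open intervals at all fractions with denominator at most $k$. We record only the interval containing $\xi$, which determines the attached sites. The number $T$ of types is then polynomial, and their probabilities are rational.

Every cell is attached with probability $1/(LN)$. A site $(b,\ell)$ is attached with probability $K\Pr[b]/n_b$. Thus
$$\Pr[\text{a given cell is attached}]=\frac{rg}{k},\qquad\Pr[\text{a given site is attached}]=\frac Kk.\tag{3}$$

**Ballots.** A voter of type $\tau$ has a ballot for every choice of:

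- an answer $\omega$ to her question;
- a colour;
- a row $j_0\in[r]$;
- a set $X$ of at most $rg\kappa$ code candidates in her attached cells, no two of which share both their row and their symbol.

At each attached site $(b,\ell)$, the ballot approves the test candidate with label $\omega|_b$ and the chosen colour. In each attached cell $(j,t,a,z)$, it approves the candidate with symbol $e$ unless at least one of the following holds:

- **(O1)** $\omega_j$ is accepted and $e\in\omega_j(w_a)$;
- **(O2)** the candidate belongs to $X$;
- **(O3)** $j=j_0$.

It approves nobody else. Rule (O1) suppresses symbols that a committee uses often at a point. Rules (O2) and (O3) deal with committees that scatter their symbols or pack many seats into few cells or points.

**Multiplicities.** Let $\Lambda=DT/\eta$. Create $\lceil\Lambda k\Pr[\tau]/K\rceil$ voters of each type $\tau$. Add $\lambda^2\Lambda$ voters who approve exactly the code candidates with certainty.

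The numbers $q,r,g,\kappa,h$ are constants. Hence there are polynomially many candidates, voters and ballots, and the election can be constructed in polynomial time.

**Scores.** Fix a plausible profile $\mathcal A$, together with a choice $(\omega,\text{colour},j_0,X)$ producing the ballot of each voter who has a type. Draw a *random ballot* by drawing a type and then a uniform voter of that type. Define
$$u_c=\lambda^2\,\mathbb I[c\text{ is a code candidate}]+\frac kK\Pr[\text{the random ballot approves }c],$$
and write $u(W)=\sum_{c\in W}u_c$. Rounding up the multiplicities adds at most $T\le\eta\Lambda$ to any score. Therefore
$$\Lambda u_c\le\operatorname{AS}(c,\mathcal A)\le\Lambda(u_c+\eta).\tag{4}$$
By (3) and the identity $rg/K=\lambda(1-\lambda)$,
$$u_c=\begin{cases}\lambda^2+\lambda(1-\lambda)\Pr[c\text{ approved}\mid\text{its cell is attached}]&\text{for a code candidate},\\ \Pr[c\text{ approved}\mid\text{its site is attached}]&\text{for a test candidate}.\end{cases}\tag{5}$$

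### 4.3 Correctness of the Reduction

**Lemma 3.** *Let $x$ be a witness. Let $W_x$ contain, from each cell with point $a$, the candidate with symbol $f_x(a)$. Then $W_x$ is $(\alpha,1)$-robust.*

*Proof.* Fix a plausible profile. For the random ballot, let $\mu$ be the fraction of rows $j$ in which $\omega_j$ hits $x$. Put
$$\gamma=\mathbb E[\mu],\qquad B=\lambda+(1-\lambda)(1-\gamma)\ge\lambda.$$

We first bound the welfare of $W_x$. The attached cells contain $rg$ members of $W_x$. Rule (O1) omits $\mu rg$ of them. The members in one row all have the same symbol, so (O2) omits at most $r$. Rule (O3) omits $g$. Since $1/g+1/r\le2\eta$ and $\lambda(1-\lambda)\le1/4$,
$$\frac{u(W_x)}k\ge\lambda^2+\lambda(1-\lambda)(1-\gamma-2\eta)\ge\lambda B-\eta.\tag{6}$$

Next we bound the welfare of an arbitrary committee $W'$. Let $H=\{c:u_c>\lambda\}$. By (5), all members of $H$ are test candidates and have $u_c\le1$. Consequently,
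$$u(W')\le\lambda k+\sum_{c\in H}(u_c-\lambda)\le\lambda k+(1-\lambda)u(H).\tag{7}$$
Draw an independent uniform port, and let $\mathcal H$ be the event that the random ballot approves a member of $H$ at the corresponding site. By the definition of $u$,
$$\frac{u(H)}k=\Pr[\mathcal H]\le\mathbb E[1-\mu]+\mathbb E\big[\mu\,\mathbb I[\mathcal H]\big].\tag{8}$$

The values $u_c$ at any one site sum to $1$, so each site contains at most $\lfloor1/\lambda\rfloor$ members of $H$. Now condition on the interval containing $\xi$. Each probe then determines a site. The question is still uniform, and the answer is a randomized function of the question that does not depend on the port.

Under this conditioning, $\mathcal H$ is covered by $\lfloor1/\lambda\rfloor$ events of the form $\omega|_b=\sigma(b)$. Applying Lemma 2 to each and averaging over $\xi$ gives $\mathbb E[\mu\,\mathbb I[\mathcal H]]\le\sqrt{3\eta}/\lambda$. By (7) and (8),
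$$\frac{u(W')}k\le B+\frac{\sqrt{3\eta}}\lambda.$$
Together with (4) and (6), this yields
$$\frac{\operatorname{SW}(W_x,\mathcal A)}{Z(\mathcal A)}\ge\frac{\lambda B-\eta}{B+\sqrt{3\eta}/\lambda+\eta}.$$
The right-hand side increases with $B$. At $B=\lambda$ it is at least $\alpha$, by (2). ∎

**Lemma 4.** *If there is no witness, then no committee is $(\alpha',1)$-robust.*

*Proof.* Let $W$ be any committee. Each point belongs to $k/L$ cells. Call a symbol $e$ *heavy at $a$* if $W$ contains its candidate in at least $k/(L\kappa)=\eta N$ of the cells with point $a$. Since $|W|=k$, there are at most $\kappa L$ heavy pairs $(a,e)$.

Call a point *crowded* if more than $h=\kappa^2$ symbols are heavy at it. At most $L/\kappa$ points are crowded. Call a cell *crowded* if its point is crowded or if it contains more than $\kappa$ members of $W$. At most $2k/\kappa$ cells are crowded.

Let $w_a$ be the set of heavy symbols at $a$ if $a$ is not crowded, and let $w_a=\emptyset$ otherwise. By Lemma 1(a), these lists extend to a global assignment accepted by all checks. Also fix a colour carried by at most $\eta k$ members of $W$.

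We define a profile $\mathcal A$ by letting every voter with a type choose as follows.

- She answers according to the global assignment and uses the fixed colour.
- If some row has a crowded attached cell, she takes such a row as $j_0$. Otherwise $j_0$ is arbitrary.
- She puts into $X$ every member of $W$ that lies in an uncrowded attached cell and does not share its row and symbol with another member of $W$ in an attached cell.

The set $X$ is admissible, because each uncrowded cell contributes at most $\kappa$ candidates.

All voters attached to a site approve the same test candidate there. Thus $k$ test candidates have $u_c=1$, and $Z(\mathcal A)\ge\Lambda k$. Test candidates of other colours have $u_c=0$. Hence the test candidates in $W$ contribute at most $\eta k$ to $u(W)$.

Now take a code candidate $c\in W$ with symbol $e$ in cell $(j,t,a,z)$, and condition on this cell being attached. We claim that $c$ is approved with probability at most $2\eta$.

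**Case 1: the cell is crowded.** Rule (O3) omits $c$ unless another row has a crowded attached cell. The other rows are independent of the conditioning. By (3), this happens with probability at most $(2k/\kappa)(rg/k)=2\eta$.

**Case 2: the cell is not crowded and $e$ is heavy at $a$.** Then $e\in w_a$, so (O1) always omits $c$.

**Case 3: the cell is not crowded and $e$ is not heavy at $a$.** Rule (O2) omits $c$ unless another attached cell in row $j$ contains a member of $W$ with symbol $e$. Such a cell has point $a$, so there are fewer than $\eta N$ possibilities. Each is attached with conditional probability at most $1/N$. The total probability is at most $\eta$.

This proves the claim. By (5), every code candidate in $W$ has $u_c\le\lambda^2+\eta$. Hence (4) and (2) give
$$\operatorname{SW}(W,\mathcal A)\le\Lambda k(\lambda^2+3\eta)<\alpha'Z(\mathcal A).\qquad∎$$

*Proof of Theorem 2.* Membership in $\Sigma_2^p$ was noted in Section 2.2. By Lemmas 3 and 4, the construction maps true sentences to YES instances and false sentences to NO instances. ∎

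### 4.4 Consequences

**Corollary 1.** *Fix a rational $\alpha\in(0,1)$. Under the Lottery model, deciding whether an $(\alpha,1)$-robust committee exists is $\Sigma_2^p$-complete. Deciding whether a given committee is $(\alpha,1)$-robust is coNP-complete.*

*Proof.* The first statement is Theorem 2 with $\alpha'=\alpha$. For the second, a profile violating (1) certifies a NO answer. For hardness, apply the construction to a formula $\psi$ that does not depend on $x$. By Lemmas 3 and 4, the committee $W_{(0,\dots,0)}$ is $(\alpha,1)$-robust exactly when $\psi$ is a tautology. ∎

**Corollary 2.** *Under the Lottery model, polynomial time with an NP oracle suffices to find a committee with $\rho(W)\ge(\rho^*)^2$, and hence with $1-\rho(W)\le2(1-\rho^*)$. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no such algorithm guarantees any one of*
$$\rho(W)\ge(\rho^*)^{2-\varepsilon},\qquad\rho(W)\ge\varepsilon\rho^*,\qquad1-\rho(W)\le(2-\varepsilon)(1-\rho^*)$$
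*for a fixed $\varepsilon\in(0,1)$.*

*Proof.* The number $\rho^*$ is a fraction with denominator at most $nk$. Run Algorithm 1 on all such fractions in $(0,1]$ in decreasing order, and return the first committee found. If every run fails, then $\rho^*=0$ and any committee will do.

Each displayed guarantee has the form $\rho(W)\ge G(\rho^*)$, where $G$ is increasing and $G(\alpha)>\alpha^2$ for some rational $\alpha\in(0,1)$. For the first, any $\alpha$ works. For the second take $\alpha<\varepsilon$, and for the third take $\alpha>1-\varepsilon$. Choose a rational $\alpha'$ with $\alpha^2<\alpha'\le\min\{\alpha,G(\alpha)\}$. Running the algorithm and asking the oracle whether its output is $(\alpha',1)$-robust would solve $\text{GapRobust}(\alpha,\alpha')$. ∎

Among the models in [1], this second-level hardness is particular to the Lottery model, unless the hierarchy collapses. In the Joint Probability model, the plausible profiles are listed, so (1) can be checked directly. In the Candidate Probability model, it suffices to check the one profile that minimizes the scores of the members of $W$ and maximizes all other scores. In both models, the existence of an $(\alpha,1)$-robust committee is therefore in NP.

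## 5 Conclusions

Under the Lottery model, the polynomial-time results for necessarily optimal committees do not extend to any fixed rational welfare fraction $\alpha\in(0,1)$, unless $\mathrm P=\mathrm{NP}$. With an NP oracle, a promise of $\alpha$ can be turned into a guarantee of $\alpha^2$. No better constant is possible unless the polynomial hierarchy collapses.

Our lower bound uses many voters and large committees, and its harmful profiles can have exponentially small probability. It says nothing about $(\alpha,\beta)$-robustness for a fixed $\beta<1$, and the corresponding trade-off remains to be determined. It would also be interesting to find the exact complexity of $\text{GapRobust}(\alpha,\alpha')$ when $\alpha<1$ and $\alpha'\le\alpha^2$.

## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 1

We use two published results.

**List decoding [11, 20].** Given $\ell$ distinct pairs in $F\times F$ and an integer $d\ge1$, one can list all polynomials of degree at most $d$ that pass through more than $2\sqrt{d\ell}$ of the pairs. The time is polynomial in $\ell$, $d$ and $|F|$. The first coordinates of the pairs need not be distinct.

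**PCPs of proximity [3, 6].** For every $\delta>0$ there is a constant $q_0$ with the following property. From a Boolean circuit $\Phi(\bar w,\bar y)$, one can compute in polynomial time a nonempty list of constraints, each reading at most $q_0$ bits among $\bar w$ and some auxiliary bits, such that:

- If $\Phi(\bar w,\cdot)$ is satisfiable, some auxiliary assignment satisfies all constraints.
- If $\bar w$ has relative distance more than $\delta$ from every $\bar w'$ for which $\Phi(\bar w',\cdot)$ is satisfiable, every auxiliary assignment satisfies at most a $\delta$ fraction of the constraints.

This result is often stated without the existential input $\bar y$. To obtain the form above, repeat $\bar w$ until its copies make up at least half of the input, let the circuit test that the copies agree, and halve the proximity parameter. Queries to the copies are answered from $\bar w$, and $\bar y$ joins the auxiliary bits.

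*Proof of Lemma 1.* Let $F$ be a field whose order $L$ is a power of two with $4dh/\eta^2<L\le8dh/\eta^2$. Say that a family of lists $w=(w_a)_{a\in F}$ *covers* $x$ if $f_x(a)\in w_a$ for at least $\eta L$ points. Call $w$ *refutable* if it covers no witness.

The lists specify at most $hL$ pairs, and $\eta L>2\sqrt{dhL}$. List decoding therefore finds every $x$ covered by $w$ in polynomial time. Refutability is certified by giving, for each of these $x$, a $y$ that falsifies $\psi(x,y)$.

There are at most $(L+1)^h$ possible values of a list. Encode them by distinct Hadamard codewords of a common polynomial length, so that any two differ in exactly half of their positions. Let $\bar w$ be the concatenation of the encoded lists. Build a circuit $\Phi$ that accepts $(\bar w,\bar y)$ exactly when $\bar w$ encodes a family of lists and $\bar y$ certifies its refutability. Apply the PCP of proximity with $\delta=\eta/2$.

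Create one check for each pair consisting of a constraint and a point $a$. The check reads $w_a$, the auxiliary bits of the constraint, and every list whose encoding the constraint queries. It accepts when the constraint is satisfied, and its point is $a$. Pad it with dummy Boolean variables to exactly $q=q_0+1$ distinct variables. The point of a uniform check is uniform, and $q$ depends only on $\eta$.

If there is no witness, every family of lists is refutable. This proves (a).

For (b), fix a witness $x$ and a global assignment with lists $w$. If at most an $\eta/2$ fraction of the constraints are satisfied, we are done. Otherwise $\bar w$ is within relative distance $\eta/2$ of the encoding of a refutable family $w'$. Then $w$ and $w'$ differ on at most $\eta L$ points. Since $w'$ does not cover $x$, we have $f_x(a)\in w_a$ for at most $2\eta L$ points. This proves (b). ∎

### A.2 Proof of Lemma 2

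*Proof.* For $s=0,\dots,S$, let
$$I_s=\big(\pi(1),v_{\pi(1)},\dots,\pi(s),v_{\pi(s)}\big),\qquad R_s=\big(\omega_{\pi(1)}(v_{\pi(1)}),\dots,\omega_{\pi(s)}(v_{\pi(s)})\big).$$
We list the entries of labels in the order given by $\pi$. Let $Y_s$ be the unit coordinate vector indexed by $R_s$, and put
$$P_s=\mathbb E[Y_s\mid I_s],\qquad P'_s=\mathbb E[Y_s\mid I_{s+1}]\quad(s<S).$$
These are two conditional distributions of $R_s$. All norms below are Euclidean.

**Step 1: replacing $\sigma$ by a random label.** Fix $s<S$. Draw a label $R'$ from $P_s$, independently of everything else given $I_s$. Let $\mathcal E$ be the event $R_s=R'$.

Given $I_s$, the remaining entries of the probe are independent of $(Q,\omega)$. Moreover, the vector $V_s=\mathbb E[\mu Y_s\mid I_s]$ satisfies $0\le V_s\le P_s$ coordinatewise. Hence, for this $s$,
$$\mathbb E\big[\mu\,\mathbb I[\omega|_b=\sigma(b)]\big]\le\mathbb E\max_\ell V_s(\ell)\le\sqrt{\mathbb E\langle V_s,P_s\rangle}=\sqrt{\mathbb E\big[\mu\,\mathbb I[\mathcal E]\big]}.$$
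By concavity of the square root, it suffices to show that $\mathbb E[\mu\,\mathbb I[\mathcal E]]\le3\eta$ on average over $s\in\{0,\dots,S-1\}$.

**Step 2: revealing the name of one more variable changes little.** Put $j=\pi(s+1)$. Given $I_s$, the names $v_i$ with $i\notin J$ are independent. The vectors $\mathbb E[Y_s\mid I_s,v_i]-P_s$ are therefore projections of $Y_s$ onto mutually orthogonal subspaces of the conditional $L^2$ space. By Bessel's inequality, their expected squared norms sum to at most $1$.

Given $I_s$, the index $j$ is uniform outside $J$ and independent of $(Q,p,\omega)$. It follows that
$$\mathbb E\|P'_s\|^2-\mathbb E\|P_s\|^2=\mathbb E\|P'_s-P_s\|^2\le\frac1{r-s}\le\frac1{S^2}.\tag{9}$$

**Step 3: extracting a global assignment.** Write the coordinates of $P_{s+1}$ as $(\ell,o)$, where $\ell$ is a value of $R_s$ and $o$ is a value of the variable $v_j$. Then $P'_s(\ell)=\sum_oP_{s+1}(\ell,o)$.

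We define a global assignment $G$ from $(I_s,j,R')$. For each variable $v$, evaluate $P_{s+1}$ at $I_{s+1}=(I_s,j,v)$, and let $G(v)$ be a value $o$ in the domain of $v$ that maximizes $P_{s+1}(R',o)$. Ties and variables that occur in no check are handled by a fixed rule. Then
$$\Pr\big[\mathcal E,\ \omega_j(v_j)\ne G(v_j)\big]=\mathbb E\sum_\ell P_s(\ell)\Big(P'_s(\ell)-\max_oP_{s+1}(\ell,o)\Big).$$
The terms in parentheses form a vector of norm at most $1$. By Cauchy–Schwarz and (9), replacing the factor $P_s(\ell)$ by $P'_s(\ell)$ changes the expectation by at most $1/S$. Also,
$$P'_s(\ell)\max_oP_{s+1}(\ell,o)\ge\sum_oP_{s+1}(\ell,o)^2.$$
Using (9) once more, we obtain
$$\Pr\big[\mathcal E,\ \omega_j(v_j)\ne G(v_j)\big]\le\frac1S+\frac1{S^2}+\mathbb E\|P_s\|^2-\mathbb E\|P_{s+1}\|^2.$$

From now on, let $s$ be uniform. The last two terms telescope, so this probability is at most $3/S$. The position $p_j$ is uniform in $[q]$ and independent of $(s,Q,\omega,I_s,j,R')$. Therefore
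$$\Pr\big[\mathcal E,\ \omega_j\ne G|_{\chi_j}\big]\le\frac{3q}S.\tag{10}$$

**Step 4: applying Lemma 1.** The check $\chi_j$ is uniform and independent of $(s,I_s,j,R')$, and hence of $G$. By Lemma 1(b), the assignment $G|_{\chi_j}$ hits $x$ with probability at most $2\eta$. With (10), this gives
$$\Pr[\mathcal E,\ \omega_j\text{ hits }x]\le2\eta+\frac{3q}S.$$
Finally, given $(s,Q,\omega,I_s,R')$, the index $j$ is uniform outside $J$. The indices in $J$ contribute at most $s/r\le1/S$ to $\mu$. Thus
$$\mathbb E\big[\mu\,\mathbb I[\mathcal E]\big]\le2\eta+\frac{3q+1}S\le3\eta.\qquad∎$$
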